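# RIGHT PRECONDITIONING MAKES BASIS PURSUIT AS POWERFUL AS ANY EFFICIENT SPARSE RECOVERY ALGORITHM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Basis pursuit (BP) is the standard decoder in compressed sensing, but it can fail badly when the sensing matrix has nearly parallel columns. A recent proposal is to mix the columns with a right preconditioner $I+S$, where $S$ is skew-symmetric. We determine how much such mixing can achieve once the system is padded with dummy coordinates, which requires no new measurement. A signal-independent mixer of this form and of polynomial dimension lets BP match any polynomial-time recovery algorithm. The algorithm need only locate the dominant entries at finite precision. BP then recovers all real amplitudes exactly, and noise guarantees carry over up to a factor of four. As a first application, for every integer matrix in which any $s+1$ columns are independent, preconditioned BP recovers all but an exponentially small fraction of the $s$-sparse signals on every support. As a second, it recovers all signed $s$-sparse signals from $2s$ low-frequency measurements, with no separation condition and with the minimax order of noise amplification. We also prove that padding and a large condition number are unavoidable.

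## 1 INTRODUCTION

Compressed sensing seeks a vector $x$ with at most $s$ nonzero entries from

$$y=Ax+e,\qquad A\in\mathbb R^{p\times n},\quad s\le p<n, \tag{1}$$

where $e$ is noise. In the noiseless case, *basis pursuit* (BP) returns a solution of least $\ell_1$ norm (Chen et al., 1998). It succeeds under the restricted isometry property (Candès & Tao, 2005).

BP falls short of what the measurements determine. All $s$-sparse vectors can be identified from $2s$ measurements, but BP needs order $s\log(n/s)$ to recover them all, whatever the matrix (Linial & Novik, 2006). The gap is especially visible for ill-conditioned matrices. From low-frequency Fourier data, BP cannot resolve close spikes of opposite sign, although Prony's algebraic method can.

Anonymous (2027) proposes to treat such matrices with a *right mixer*. The system is rewritten as $y=(AQ)(Q^{-1}x)+e$ and passed to a standard solver. Their mixer, DogRot, is $Q=I+S$ with $S$ Gaussian and skew-symmetric. They give conditions under which it lowers coherence and preserves the dominant entries, but their recovery guarantee assumes a bound on the solver's error. This leaves a basic question: **which recovery problems can be made solvable for BP by a mixer that does not depend on the signal?**

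We show that the answer is all the computationally tractable ones, provided the system is first padded. Append $n_1$ coordinates that are not measured and $n_2$ coordinates that are known to be zero, and solve

$$\min_z\|z\|_1\quad\text{subject to}\quad
\begin{bmatrix}A&0&0\\0&0&I_{n_2}\end{bmatrix}Qz=\begin{bmatrix}y\\0\end{bmatrix}. \tag{2}$$

Our main theorem turns any circuit that screens the dominant support into a mixer $Q=I+S$ for which (2) is exact. For integer matrices the converse also holds, so polynomial-size mixers exist precisely when polynomial-size decoders do. We then reach the two identifiability limits with (2): $s+1$ measurements for typical amplitudes, and $2s$ for all amplitudes.

## 2 Background: Basis Pursuit Under Right Preconditioning

This section defines mixers and screening circuits, and then reviews related work.

### 2.1 Padded Mixers and Screening

**Definition 2.1 (Padded mixer).** A *padded mixer* for $A$ is an invertible matrix $Q$ of dimension $N=n+n_1+n_2$. An *output* of (2) consists of the first $n$ entries of $Qz$, for a minimizer $z$. The mixer *recovers* $x$ if $x$ is the only output when $y=Ax$.

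Equivalently, (2) minimizes the fixed norm $f(x)=\min_u\|Q^{-1}(x,u,0)\|_1$ subject to $Ax=y$. Scaling $A$ and $y$ together does not change (2), so we assume $|A_{ij}|\le1$ unless $A$ is declared to be an integer matrix.

Let $2^b\ge2n$. A *$b$-bit word* is a multiple $v$ of $2^{-b}$ in $[-2^b,2^b)$, encoded by the binary digits of $2^b(v+2^b)$. A *$b$-bit circuit* is a Boolean circuit that maps $p$ words to $n$ words. Its size counts gates, input bits and output bits.

**Definition 2.2 (Screening).** A $b$-bit circuit *screens* a set $\mathcal S\subseteq\{1,\dots,n\}$ if the following holds. Let $d$ be supported in $\mathcal S$ with $\|d\|_\infty\le1$, and let the input $v$ satisfy $\|v-Ad\|_\infty\le2^{-b}$. Then the output $\sigma$ satisfies

$$\sigma_j\in\{0,\operatorname{sign}d_j\}\ \text{ for all }j,\qquad \sigma_j=\operatorname{sign}d_j\ \text{ if }|d_j|\ge\tfrac12. \tag{3}$$

A screening circuit may ignore all small entries. Any circuit that estimates $d$ to within $1/5$ in each entry yields one, by thresholding at $1/4$.

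### 2.2 Prior Work

An invertible left preconditioner can reduce coherence (Elad, 2007), but it leaves noiseless BP unchanged. Kelner et al. (2021) prove upper and lower bounds for right preconditioners that are chosen from the population covariance before a Gaussian design is drawn. Chandrasekaran et al. (2025) construct changes of basis for arbitrary designs, with prediction guarantees on random supports. Celentano & Montanari (2022) exhibit a gap between convex penalties and efficient algorithms when the penalty is independent of the design. Our mixers depend on $A$, so these lower bounds do not apply.

For low-frequency measurements, the standard guarantees for $\ell_1$ minimization require nonnegativity (Donoho & Tanner, 2005) or separated spikes (Candès & Fernandez-Granda, 2014). A semidefinite relaxation is exact for sufficiently damped exponentials (Usevich & Comon, 2016). Demanet & Nguyen (2015) determine the minimax noise amplification without separation, and Katz et al. (2024) analyze Prony's method for clustered spikes. We know of no earlier polynomial-size linear program that recovers all signed sparse vectors from $2s$ measurements.

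The closest precedent in method is the simulation of Boolean circuits by linear programs (Dobkin et al., 1979; Avis et al., 2019). Those programs receive bits and use constants and inequalities. Problem (2) receives real numbers, and its solution set commutes with scaling and with the sign change $y\mapsto-y$. It must also return exact amplitudes of unbounded dynamic range, which no fixed number of bits can describe.

We borrow several tools to bridge these differences. Bit extraction by ramp functions is from Bartlett et al. (1998), and medians of shifted copies are used by Lu et al. (2021). Replacing constants by a reference variable is the self-dualization of threshold logic (Muroga, 1971). Our perturbation argument follows Ekeland (1974). The lattice arguments use Lenstra et al. (1982) and the rounding idea of Frank & Tardos (1987). Gamarnik et al. (2021) apply lattice reduction to regression with discrete coefficients. The separation of screening from refitting follows Anonymous (2027).

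## 3 Universal Preconditioning for Basis Pursuit

We first identify two features that a successful mixer needs. We then state the main results and outline the construction.

### 3.1 What Column Mixing Requires

**Proposition 3.1 (Padding is necessary).** *Let $s\ge2$ and $k=\lfloor s/2\rfloor$. If a mixer with $n_1=n_2=0$ recovers every $s$-sparse vector, then $p\ge k\ln(n/(4k))/\ln9$.*

*Proof.* Let $t$ be supported on a set $\mathcal T$ of size $s$. The rows of $Q^{-1}$ indexed by $\mathcal T$ contain an invertible $s\times s$ submatrix. Hence some $s$-sparse $x$ has $z=Q^{-1}x$ equal to $t$ on $\mathcal T$. If $AQh=0$ and $\|t+h\|_1\le\|t\|_1$, then $\|z+h\|_1\le\|z\|_1$, so $h=0$. Thus BP with the matrix $AQ$ recovers every $2k$-sparse vector. Any $p\times n$ matrix with this property obeys the stated bound (Foucart & Rauhut, 2013, Theorem 10.11). □

**Proposition 3.2 (The mixer must absorb the ill-conditioning).** *If a padded mixer recovers $x$, then*

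$$\|x\|_2\le\sqrt N\,\|Q\|_2\|Q^{-1}\|_2\,\|A^\dagger Ax\|_2 .$$

*Proof.* A minimizer $z$ satisfies $\|x\|_2\le\|Q\|_2\|z\|_1$. Compare it with the feasible point $Q^{-1}(A^\dagger Ax,0,0)$. □

A mixer of moderate condition number therefore cannot repair a matrix whose kernel nearly contains an $s$-sparse vector.

### 3.2 The Universal Mixer

In all statements below, $S$ is skew-symmetric. The matrix $Q=I+S$ is then invertible, because $z^TQz=\|z\|_2^2$.

#### 3.2.1 From Screening to Exact Recovery

**Theorem 3.3 (Universality).** *Let $A$ be a real matrix and let $\mathcal D$ be a $b$-bit circuit of size $T$. There is a padded mixer $Q=I+S$ of dimension $O(sbp^2T)$ with the following property. For every set $\mathcal S$ of size at most $s$ that $\mathcal D$ screens, $Q$ recovers every real vector supported in $\mathcal S$.*

*Each entry of $Q$ is an affine function of the entries of $A$, with rational coefficients computable from $\mathcal D$ in time polynomial in $T$.*

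There is no assumption on coherence, signs, or the smallest amplitude. A companion statement covers algorithms that succeed only for some amplitudes.

**Proposition 3.4 (Arbitrary signal classes).** *Let $\mathcal D$ be a $b$-bit circuit of size $T$ and let $\kappa\ge1$ be an integer. There is a padded mixer $Q=I+S$ of dimension $O(p^2T)$ that recovers every $x\ne0$ whose support $\mathcal S$ satisfies both conditions below.*

1. *$\mathcal D$ outputs the indicator of $\mathcal S$ on all inputs within $\ell_\infty$ distance $2^{-b}$ of $\pm Ax/\|Ax\|_\infty$.*
2. *$\|d\|_\infty\le\kappa\|Ad\|_\infty$ for all $d$ supported in $\mathcal S$.*

*The entries are computable as in Theorem 3.3, in time polynomial in $T$ and $\log\kappa$.*

Both results are proved in Appendix C. For integer matrices, Theorem 3.3 leads to an equivalence in which the algorithm need not tolerate any rounding. Write $\langle A\rangle$ for the bit length of $A$.

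**Corollary 3.5 (Mixers and algorithms are equivalent).** *Consider a family of pairs $(A,s)$, where $A$ is an integer matrix in which any $2s$ columns are independent. The following are equivalent.*

*(a) Boolean circuits of size polynomial in $\langle A\rangle$ and $\ell$ recover every rational $s$-sparse $x$ of bit length at most $\ell$ from the exact vector $Ax$.*

*(b) Rational padded mixers of bit length polynomial in $\langle A\rangle$ recover every real $s$-sparse vector.*

The proof is in Appendix D. Decoding in (a) is an NP search problem. A superpolynomial lower bound on padded mixers for any such family would therefore prove $\mathrm{NP}\not\subseteq\mathrm{P/poly}$.

#### 3.2.2 Stability Under Noise

For noisy data we treat $e$ as an additional unknown and apply Definition 2.1 to the matrix $[A\ \ I_p]$.

**Theorem 3.6 (Transfer of noise guarantees).** *Let $K\ge1$. Suppose that there are $b$-bit circuits $\mathcal D_b$, of size polynomial in $n$ and $b$, such that*

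$$\|\mathcal D_b(v)-d\|_\infty\le K\big(\|v-Ad\|_\infty+2^{-b}\big) \tag{4}$$

*for every $b$ with $2^b\ge2n$, every input $v$, and every $s$-sparse $d$ with $\|d\|_\infty\le1$. Then $[A\ \ I_p]$ has a padded mixer $Q=I+S$, of dimension polynomial in $n$ and $\log K$, with the following property. For every $s$-sparse $x$ and every $e$, each output $(\hat x,\hat e)$ on the data $y=Ax+e$ satisfies*

$$\|\hat x-x\|_\infty\le4K\|e\|_\infty .$$

The same mixer serves all noise levels, and there is no parameter to tune. The proof is in Appendix C.4.

### 3.3 Construction

The mixer forces every minimizer of (2) to record an execution of Algorithm 1. The algorithm uses three operations:

- $\operatorname{soft}(v,t)$ is entrywise soft thresholding at level $t$.
- $\operatorname{Sim}(r,\tau)$ is a continuous piecewise linear substitute for $\tau\,\mathcal D(r/\tau)$, built in Appendix B.
- $\operatorname{Refit}(w)$ approximately minimizes

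$$F_w(v)=\|y-Av\|_1+2\sum_j(|v_j|-|w_j|)_+ . \tag{5}$$

> **Algorithm 1** Exact recovery by repeated screening and refitting
>
> **Input** Data $y$, $\kappa=2^b$, $J=\lceil\log_2(16\kappa s)\rceil$
> **Output** Estimate $u$
>
> 1: $u\leftarrow0$
> 2: **for** $k=1,\dots,s+1$ **do**
> 3: &emsp; $v\leftarrow\operatorname{Refit}(2u)$; $\ \tau\leftarrow2\kappa F_{2u}(v)$; $\ u\leftarrow\operatorname{soft}(v,\tau/2)$
> 4: &emsp; **repeat** $J$ times: $\ u\leftarrow u+\frac12\operatorname{Sim}(y-Au,\tau)$; $\ \tau\leftarrow\tau/2$
> 5: **end for**

The variable $\tau$ is a certified bound on the error. Screening halves it but never makes it zero. Refitting eliminates the error due to entries already found, so $\tau$ falls to the scale of the next entry, however small that entry is. This gives exact recovery in a fixed number of steps.

To run the algorithm inside (2), we use the fact that $\ell_1$ minimization computes medians. Appendix A rewrites every maximum as a median and uses geometric weights to enforce the order of the steps.

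### 3.4 Complexity

The mixer is computed once for a given sensing matrix. Its dimension and the bit lengths of its coefficients are polynomial, but its entries are exponentially large. Section 4.2 shows that exponential size is unavoidable in general. Solving (2) is not a faster way to run the original algorithm, and we do not propose it as a floating-point method. The results describe what preconditioned $\ell_1$ minimization can recover.

## 4 Applications

We apply the results first to arbitrary sensing matrices and then to the measurements of a uniform array.

### 4.1 Arbitrarily Ill-Conditioned Matrices

**Theorem 4.1 ($s+1$ measurements).** *Let $A$ be an integer matrix in which any $s+1$ columns are independent, and let $0<\delta<1$. There are a cone $\mathcal G\subset\mathbb R^s$, containing all but a fraction $\delta$ of the cube $[-1,1]^s$, and a rational padded mixer $Q=I+S$ with the following property. For every support of size $s$, the mixer recovers every signal whose amplitude vector lies in $\mathcal G$. It is computable in time polynomial in $\langle A\rangle$ and $\log(1/\delta)$.*

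The proof is in Appendix D. The theorem allows $p=s+1$, any number of columns, and coherence arbitrarily close to one. For comparison, plain BP with a Gaussian matrix needs about $2s\ln(n/s)$ measurements for a typical signal when $s/n$ is small (Donoho & Tanner, 2009).

The count $s+1$ is optimal, since with $p=s$ every set of $s$ independent columns explains the data. Exceptional amplitudes are also necessary when $p<2s$, because distinct $s$-sparse signals then share their measurements. The proof relies on highly precise data and gives no useful noise guarantee.

### 4.2 Super-Resolution Without Separation

Let $n>2s$ and $\theta_j=2\pi j/n$ for $0\le j<n$. Let $A_{\rm low}$ have the $2s$ rows

$$\big(\cos((k-\tfrac12)\theta_j)\big)_j,\qquad\big(\sin((k-\tfrac12)\theta_j)\big)_j,\qquad k=1,\dots,s .$$

These are the measurements of a real signal by a centered uniform array with $2s$ elements. Neighboring columns become parallel as $n/s$ grows.

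**Theorem 4.2 ($2s$ measurements).** *The matrix $A_{\rm low}$ has a padded mixer $Q=I+S$ that recovers every $s$-sparse vector. The matrix $[A_{\rm low}\ \ I]$ has one for which*

$$\|\hat x-x\|_\infty\le16\,(128s)^s\,n^{2s-1}\,\|e\|_\infty \tag{6}$$

*for every $s$-sparse $x$ and every $e$. Both have dimension at most $n^C$, where $C$ is an absolute constant.*

*Conversely, no estimator satisfies (6) with a factor smaller than $(n/(2\pi s))^{2s-1}$. Every padded mixer that recovers all $s$-sparse vectors for $A_{\rm low}$ has condition number at least $N^{-1/2}(n/(2\pi s))^{s-1}$.*

The proof is in Appendix E. Fewer than $2s$ measurements cannot identify all $s$-sparse vectors. By Proposition 3.1, no unpadded mixer attains this count when $s\ge2$ and $n/s$ exceeds an absolute constant.

## 5 Conclusion

A right mixer on a padded system lets BP reproduce the exact recovery guarantees of any efficient decoder, and its noise guarantees up to a constant. The logarithmic oversampling of BP and its need for separated spikes can therefore both be removed by preconditioning. For integer matrices, the only remaining obstacles to recovering all sparse signals are identifiability and computational hardness. We do not know whether one of the two kinds of padding suffices, or how small the dimension can be for low-frequency measurements.

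## A Programs and Their Execution by Basis Pursuit

### A.1 Programs

A *program* has an input $y$, an integer parameter $\kappa\ge1$, and a finite list of instructions. A *form* is a linear combination, without constant term, of the inputs and the variables already created. There are three kinds of instruction.

- **Median:** create a variable equal to the median of an odd number of forms.
- **Maximum:** create a variable equal to the maximum of two forms.
- **Refit:** given a vector $w$ of $n$ forms, create any $v\in\mathbb R^n$ such that, with $F_w$ as in (5),

$$F_w(v)\le F_w(v')+\frac1{4\kappa}\|v-v'\|_\infty\quad\text{for all }v'. \tag{7}$$

A minimizer of $F_w$ exists and satisfies (7), so every partial execution can be completed. A *run* is an assignment that obeys all instructions. A *loose run* is defined in the same way with $1/(2\kappa)$ in (7). Some created variables are designated as the output, and $\mathcal P(y)$ is the set of outputs of runs on $y$.

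The *length* $m$ is the total number of inputs, variables and forms. The *height* is an integer $\Lambda\ge\kappa$ that bounds all coefficients. A median of one form copies it into a variable. Minima, absolute values, soft thresholding and sorting are obtained from maxima.

**Lemma A.1 (Perturbation of runs).** *Let $\Gamma=(5m\Lambda)^{2m}$. For every run on $y$ and every $y'$, there is a loose run on $y'$ whose variables and forms differ from those of the given run by at most $\Gamma\|y-y'\|_\infty$. In particular, all variables and forms in a run are bounded by $\Gamma\|y\|_\infty$.*

*Proof.* Suppose the inputs and the variables created so far differ by at most $\Delta$. Then forms differ by at most $m\Lambda\Delta$, and so do medians and maxima.

For a refit, let $F,F'$ be the two objectives. They differ everywhere by at most $E=3m^2\Lambda\Delta$. Put $\gamma=1/(4\kappa)$, let $v$ be the value in the given run, and let $v'$ minimize $F'+2\gamma\|\cdot-v\|_\infty$. By the triangle inequality, $v'$ is allowed in a loose run. Moreover,

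$$F'(v')+2\gamma\|v'-v\|_\infty\le F'(v)\le F(v)+E\le F'(v')+\gamma\|v'-v\|_\infty+2E .$$

Hence $\|v'-v\|_\infty\le8\kappa E\le24m^2\Lambda^2\Delta$. Induction over at most $m$ instructions proves the first claim.

A loose run on $0$ is identically zero, since a refit with $y=w=0$ requires $2\|v\|_\infty\le\|v\|_\infty/2$. This proves the second claim. □

### A.2 Removing Maxima

For a set $X$, let $\operatorname{box}X$ be the product of the convex hulls of its coordinate projections. If a strict majority of an odd number of vectors lie in $X$, their coordinatewise median lies in $\operatorname{box}X$.

**Lemma A.2.** *For every program $\mathcal P$ there is a program $\mathcal P'$ without maxima, of length $O(pm)$ and height $\Gamma(2p)^{2p}$, such that for every $y$,*

$$\mathcal P'(y)\subseteq\operatorname{box}\big(\mathcal P(y)\cup-\mathcal P(-y)\big).$$

*Proof.* Let $\pi(a)=\sum_{k=1}^py_ka^{k-1}$ for $a=1,\dots,2p-1$. The Lagrange basis polynomials for any $p$ of these nodes have coefficients bounded by $(2p)^{p-1}$. Hence $\|y\|_\infty\le(2p)^p\max|\pi(a)|$, where the maximum is over any $p$ nodes. It follows that at least $p$ of the forms

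$$R_a=\Gamma(2p)^p\,\pi(a)$$

satisfy $|R_a|\ge\Gamma\|y\|_\infty$.

Make $2p-1$ copies of $\mathcal P$. In copy $a$, replace each $\max(\ell_1,\ell_2)$ by $\operatorname{med}(\ell_1,\ell_2,R_a)$. If $R_a\ge\Gamma\|y\|_\infty$, then Lemma A.1 and induction show that the copy performs a run of $\mathcal P$ on $y$.

Medians and refits commute with negating the input and all variables. Thus, if $R_a\le-\Gamma\|y\|_\infty$, the copy performs the negative of a run of $\mathcal P$ on $-y$. Let $\mathcal P'$ output the coordinatewise median of the copies. □

### A.3 Building the Mixer

**Lemma A.3.** *Let $B$ be $A$ or $[A\ \ I_p]$. Let $\mathcal P$ be a program without maxima that has one output for each column of $B$. There is a padded mixer $Q=I+S$ for $B$, of dimension $O(m)$, with the following property. If $Bo=y$ for all $o\in\mathcal P(y)$, then every output of (2) on $y$ belongs to $\mathcal P(y)$.*

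*Proof.* Let $\zeta=(\zeta_1,\dots,\zeta_\nu)$, where $\zeta_k$ contains the variables created by instruction $k$. Let $o$ be the output block of $\zeta$. Assign a cost to each instruction:

$$\Phi_k(y,\zeta)=\begin{cases}2\sum_i|t-\ell_i|&\text{for }t=\operatorname{med}(\ell_i),\\[2pt]4\kappa\big(\|y-Av\|_1+\|v-w\|_1+\|v+w\|_1\big)&\text{for }v=\operatorname{Refit}(w).\end{cases}$$

Instruction $k$ is obeyed whenever, with the earlier variables fixed,

$$\Phi_k(\zeta_k)\le\Phi_k(\zeta_k')+\|\zeta_k-\zeta_k'\|_\infty\quad\text{for all }\zeta_k'. \tag{8}$$

For a median, this is because the cost exceeds its minimum by at least $2|t-\operatorname{med}(\ell_i)|$. For a refit, the cost equals $4\kappa F_w(v)+8\kappa\|w\|_1$, so (8) is (7).

**The objective.** Put $L=12m^2\Lambda^2$ and $W=L+1$. For $\xi=(\xi_0,\zeta)$, choose a matrix $M$ with $O(m)$ rows such that

$$\|M\xi\|_1=\sum_{k=1}^\nu W^{\nu+1-k}\,\Phi_k(B\xi_0,\zeta)+3\|\xi_0-o\|_1 .$$

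Consider a minimizer of

$$2\|\xi_0\|_1+\|\zeta\|_1+\|M\xi\|_1\quad\text{subject to}\quad B\xi_0=y. \tag{9}$$

Each $\Phi_k$ is $L$-Lipschitz in $\zeta$ for the $\ell_\infty$ norm, and so is $\|\zeta\|_1+3\|\xi_0-o\|_1$. Changing only $\zeta_k$ does not affect $\Phi_1,\dots,\Phi_{k-1}$. The terms other than the $k$th have total Lipschitz constant at most

$$L(1+W+\dots+W^{\nu-k})<W^{\nu+1-k}$$

in $\zeta_k$. Minimality therefore implies (8) for every $k$. Thus $\zeta$ is a run on $y$, and $Bo=y$. The point $o$ is the unique minimizer of $2\|\cdot\|_1+3\|\cdot-o\|_1$ and is feasible. Hence $\xi_0=o\in\mathcal P(y)$.

**The mixer.** Let $E\xi=\xi_0$, and let $c$ be an integer greater than one plus the largest $\ell_1$ norm of a column of $M$. Define

$$M_0=\begin{bmatrix}cI\\0\end{bmatrix},\qquad M_1=\begin{bmatrix}-cE\\M\end{bmatrix},\qquad
Q=\begin{bmatrix}I&-M_0^TM_1&M_0^T\\M_1^TM_0&I&M_1^T\\-M_0&-M_1&I\end{bmatrix}.$$

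Then $Q-I$ is skew-symmetric. For $z=(z_0,\xi,z_2)$, the zero constraints in (2) give $z_2=M_0z_0+M_1\xi$. The first block of $Qz$ is then $(1+c^2)z_0$. After all variables are multiplied by $1+c^2$, the output is $z_0$ and (2) becomes

$$\min\ \|z_0\|_1+\|\xi\|_1+c\|z_0-\xi_0\|_1+\|M\xi\|_1\quad\text{subject to}\quad Bz_0=y .$$

If $\xi_0\ne z_0$, replacing $\xi_0$ by $z_0$ lowers the objective, by the choice of $c$. The problem therefore reduces to (9). □

The weights and $c$ can be chosen as integers of bit length polynomial in $m$ and $\log\Lambda$. In the programs below, entries of $A$ occur only in residuals such as $y-Au$, and all other coefficients are rational numbers of polynomial bit length. This gives the claims about computing $Q$.

## B Simulating a Circuit on Real Inputs

For a $b$-bit circuit $\mathcal D$ and a real vector $r$, let $\mathcal D[r]$ be the set of outputs on inputs $v$ with $\|v-r\|_\infty\le2^{-b}$.

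**Lemma B.1.** *If $\mathcal D$ has size $T$, there is a program $\operatorname{Sim}$ without refits, of length $O(pT)$ and height $2^{O(b)}$, such that $\operatorname{Sim}(0,0)=0$ and*

$$\operatorname{Sim}(r,\tau)\in\tau\operatorname{box}\mathcal D[r/\tau]\qquad\text{whenever }\tau>0\text{ and }\|r\|_\infty\le(n+1)\tau .$$

*Proof.* Write every constant as a multiple of $\tau$. The program is then positively homogeneous, so we may assume $\tau=1$. Put $\gamma=1/(2p+1)$. For $a=0,\dots,2p$, let

$$X_{a,k}=2^br_k+4^b+a\gamma\in[0,2^{2b+1}).$$

Call $a$ *good* if the fractional part of $X_{a,k}$ is less than $1-\gamma$ for every $k$. Each $k$ excludes exactly one $a$, so at least $p+1$ values are good.

Let $h(t)=\min(1,\max(0,1+t/\gamma))$. Starting from $X=X_{a,k}$, execute

$$\beta_j\leftarrow h(X-2^j),\qquad X\leftarrow X-2^j\beta_j,\qquad j=2b,\dots,0 .$$

For good $a$, induction shows that the fractional part of $X$ is preserved and that $X-2^j\notin(-\gamma,0)$. The $\beta_j$ are therefore the binary digits of $\lfloor X_{a,k}\rfloor$. They encode a word within $2^{-b}$ of $r_k$.

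For each $a$, evaluate $\mathcal D$ on these digits, using $\min$, $\max$ and $1-\beta$ for AND, OR and NOT. The output words are affine in the output bits. Each good $a$ yields an element of $\mathcal D[r]$. Return the coordinatewise median over all $a$. □

## C Exact and Stable Recovery

### C.1 The Refitting Step

**Lemma C.1.** *Suppose $\|d\|_\infty\le\kappa\|Ad\|_\infty$ for all $d$ supported in $\mathcal S$. Let $x$ and $w$ be supported in $\mathcal S$, and let $y=Ax$. In any loose run, $v=\operatorname{Refit}(w)$ satisfies*

$$\|v-x\|_\infty\le\kappa F_w(v)\le4\kappa\sum_j(|x_j|-|w_j|)_+ .$$

*Proof.* Clip each $v_j$ to $[-|w_j|,|w_j|]$ to obtain $\bar v$, which is supported in $\mathcal S$. Put $\Delta=\|v-\bar v\|_1$. Since $|A_{ij}|\le1$,

$$\|v-x\|_\infty\le\Delta+\kappa\|A\bar v-y\|_\infty\le\Delta+\kappa(\|Av-y\|_\infty+\Delta)\le\kappa F_w(v).$$

The loose form of (7), with $v'=x$, now gives $F_w(v)\le F_w(x)+F_w(v)/2$. Hence $F_w(v)\le2F_w(x)$, which is the second inequality. □

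### C.2 Proof of Theorem 3.3

Let $\mathcal D$ screen $\mathcal S$. If $d$ is supported in $\mathcal S$ and $\|d\|_\infty=1$, then $\|Ad\|_\infty>2^{-b}$. Otherwise the input $0$ would be admissible for both $d$ and the zero signal, contradicting (3). Thus Lemma C.1 applies with $\kappa=2^b$.

Let $x$ be supported in $\mathcal S$, and let $x_{(k)}$ be its $k$th largest magnitude. Consider any loose run of Algorithm 1 on $y=Ax$. We claim that after line 3, and after each repetition in line 4,

$$\operatorname{supp}u\subseteq\mathcal S,\qquad\|x-u\|_\infty\le\tau. \tag{10}$$

Line 3 begins with $u$ supported in $\mathcal S$, so Lemma C.1 gives $\|v-x\|_\infty\le\tau/2$. Soft thresholding then gives (10).

In line 4, if $\tau=0$ then $u=x$ and nothing changes. Otherwise let $d=(x-u)/\tau$ and $\sigma=\operatorname{Sim}(y-Au,\tau)/\tau$. By Lemma B.1 and (3), $\sigma_j$ lies between $0$ and $\operatorname{sign}d_j$, and equals $\operatorname{sign}d_j$ when $|d_j|\ge1/2$. Hence $\sigma$ is supported in $\mathcal S$ and $\|d-\sigma/2\|_\infty\le1/2$. This proves (10).

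Next we show that, after line 3 of round $k$,

$$\tau\le8\kappa s\,x_{(k)}. \tag{11}$$

For $k=1$ this is Lemma C.1 with $w=0$. If (11) holds in round $k$, then $\tau\le x_{(k)}/2$ at the end of that round. By (10), each of the $k$ largest entries then satisfies $2|u_j|\ge|x_j|$. These entries contribute nothing to the sum in Lemma C.1, and (11) follows for round $k+1$.

Since $x_{(s+1)}=0$, the last round has $\tau=0$ and $u=x$. The same argument applies to $-x$. Algorithm 1 is therefore a program $\mathcal P$ of length $O(sbpT)$ and height $2^{O(b)}$ with $\mathcal P(y)=-\mathcal P(-y)=\{x\}$. Lemmas A.2 and A.3 complete the proof. □

### C.3 Proof of Proposition 3.4

Use the program

$$\tau\leftarrow\|y\|_\infty,\qquad w\leftarrow\kappa\operatorname{Sim}(y,\tau),\qquad v\leftarrow\operatorname{Refit}(w).$$

For $y=\pm Ax$, Lemma B.1 gives $w=\kappa\tau\mathbf 1_{\mathcal S}$. Since $\|x\|_\infty\le\kappa\tau$, Lemma C.1 gives $v=\pm x$. Apply Lemmas A.2 and A.3. □

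### C.4 Proof of Theorem 3.6

Scale two $s$-sparse vectors $x,x'$ into the unit cube. Apply (4) to both, with $v$ a rounding of $Ax$, and let $b\to\infty$. This gives

$$\|x-x'\|_\infty\le K\|A(x-x')\|_\infty. \tag{12}$$

Let $b_0$ be least with $2^{b_0}\ge\max(2n,10K)$. Thresholding $\mathcal D_{b_0}$ gives a circuit that screens every set of size at most $s$. Run Algorithm 1 with this circuit on $y=Ax+e$, and let $u$ be the result. Let $\Gamma$ be the constant of Lemma A.1 for this program. Then $\log\Gamma$ is polynomial in $n$ and $\log K$.

Let $x^*$ minimize $\eta=\|y-Ax^*\|_\infty$ over $s$-sparse vectors, so that $\eta\le\|e\|_\infty$. By Appendix C.2, every loose run on $Ax^*$ outputs $x^*$. Lemma A.1 therefore gives $\|u-x^*\|_\infty\le\Gamma\eta$. Continue the program with

$$\rho\leftarrow\|y-Au\|_\infty+n\,u_{(s+1)},\qquad u'\leftarrow\operatorname{soft}(u,\Gamma\rho),\qquad\tau\leftarrow2\Gamma\rho,$$

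$$\hat x\leftarrow u'+\operatorname{Sim}(y-Au',\tau).$$

The last step simulates $\mathcal D_{b_1}$, where $b_1$ is least with $2^{b_1}\ge12n\Gamma^2$.

Truncating $u$ to its $s$ largest entries shows that $\eta\le\rho$. The bound on $u-x^*$ shows that $\rho\le3n\Gamma\eta$. Hence $u'$ is supported within the support of $x^*$, and $\|x^*-u'\|_\infty\le\tau$.

If $\eta=0$, then $\hat x=x^*$. Otherwise $d=(x^*-u')/\tau$ is $s$-sparse with $\|d\|_\infty\le1$, and $\|y-Au'\|_\infty\le(n+1)\tau$. Lemma B.1 and (4) give

$$\|\hat x-x^*\|_\infty\le K(\eta+2\cdot2^{-b_1}\tau)\le2K\eta .$$

By (12), $\|x^*-x\|_\infty\le2K\|e\|_\infty$. Thus $\|\hat x-x\|_\infty\le4K\|e\|_\infty$.

The same bound holds for the negative of any output on $-y$. It describes a box, so it survives Lemma A.2. After removing maxima, append the output $\hat e=y-A\hat x$ and apply Lemma A.3 with $B=[A\ \ I_p]$. □

## D Integer Sensing Matrices

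### D.1 Lattice Facts

We use two polynomial-time algorithms of Lenstra et al. (1982).

- **Basis reduction.** Given a basis of an integer lattice of rank $p$, one can compute a basis with the following property. If the lattice contains $k$ independent vectors of length at most $R$, then the first $k$ basis vectors have length at most $2^{(p-1)/2}R$.
- **Simultaneous approximation.** Given $v\in\mathbb Q^p$ and a rational $0<\varepsilon<1$, one can compute $g\in\mathbb Z^p$ and an integer $1\le q\le2^{p^2}\varepsilon^{-p}$ with $\|qv-g\|_\infty\le\varepsilon$.

Let $\alpha=\max|A_{ij}|$ and $H=(s+1)!\,\alpha^s$. Suppose $|\mathcal S|=s$ and $A_{\mathcal S}$ has independent columns. Cramer's rule, applied to an invertible $s\times s$ submatrix, gives

$$\|d\|_\infty\le H\|Ad\|_\infty\quad\text{for }d\text{ supported in }\mathcal S. \tag{13}$$

It also gives $p-s$ independent integer vectors $w$ with $A_{\mathcal S}^Tw=0$ and $\|w\|_1\le H$. We call these the *relations* of $\mathcal S$.

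### D.2 Proof of Corollary 3.5

Statement (b) implies (a), because (2) is a linear program and can be solved in polynomial time.

Assume (a). We construct a screening circuit for $A/\alpha$. Put $\varepsilon=1/(10H)$, and choose $b$ of polynomial size with $2^b\ge2n$ and $\alpha2^{p^2}\varepsilon^{-p}2^{-b}\le\varepsilon$. Let $d$ be supported in a set $\mathcal S$ of size $s$, with $\|d\|_\infty\le1$, and let $\|v-Ad/\alpha\|_\infty\le2^{-b}$.

Simultaneous approximation of $\alpha v$ gives $q,g$ with $\|qAd-g\|_\infty\le2\varepsilon$. For each relation $w$ of $\mathcal S$, the integer $\langle w,g\rangle$ has magnitude at most $2H\varepsilon<1$, so it vanishes. Hence $g/q=Ad'$ for a rational $d'$ supported in $\mathcal S$. This vector has polynomial bit length, and (13) gives $\|d'-d\|_\infty\le1/5$.

The decoder in (a) computes $d'$. Thresholding gives a screening circuit, and Theorem 3.3 gives (b). □

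### D.3 Proof of Theorem 4.1

Put $U=2^pH$ and $V=p\alpha U$. Let $\mathcal G$ consist of the vectors $a\in\mathbb R^s$ such that

$$|\langle g,a\rangle|>2sV2^{-b}\|a\|_\infty\quad\text{for all }g\in\mathbb Z^s\text{ with }0<\|g\|_\infty\le V. \tag{14}$$

If $a$ is uniform on $[-1,1]^s$ and $g\ne0$ is an integer vector, then $\langle g,a\rangle$ has density at most $1/2$. The excluded fraction of the cube is therefore at most $(2V+1)^s\,2sV2^{-b}$. Choose the least $b$ with $2^b\ge2n$ that makes this at most $\delta$.

Let $x$ have support $\mathcal S$ and amplitudes $x_{\mathcal S}\in\mathcal G$, and put $y=Ax$. Given words $v$ within $2^{-b}$ of $\pm y/\|y\|_\infty$, reduce the lattice

$$\{(w,\,2^b\langle w,v\rangle):w\in\mathbb Z^p\}.$$

The relations of $\mathcal S$ give $p-s$ independent lattice vectors of length at most $2H$. The first $p-s$ reduced basis vectors therefore have length at most $U$. The $w$-part of each one satisfies

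$$|\langle A_{\mathcal S}^Tw,x_{\mathcal S}\rangle|=|\langle w,y\rangle|\le(U+pU)2^{-b}\|y\|_\infty\le2sV2^{-b}\|x\|_\infty .$$

Since $\|A_{\mathcal S}^Tw\|_\infty\le V$, condition (14) forces $A_{\mathcal S}^Tw=0$.

These $p-s$ vectors $w$ are independent, so they span the orthogonal complement of the columns in $\mathcal S$. Any $s+1$ columns are independent. Hence $\mathcal S$ is exactly the set of columns orthogonal to all these vectors.

This procedure is a circuit of polynomial size that outputs the indicator of $\mathcal S$. Apply Proposition 3.4 to $A/\alpha$, with $\kappa=\alpha H$ from (13). □

## E Low-Frequency Measurements

We prove Theorem 4.2 by verifying (4) with $K=4(128s)^sn^{2s-1}$. Since $\log K=O(s\log n)$, the two mixers then follow from Theorems 3.3 and 3.6. The decoder is Prony's method in its classical Padé form, followed by a discrete contour integral.

### E.1 The Padé Identity

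Let $d$ be supported in a set $\mathcal S$ of size $s$, with $\|d\|_\infty\le1$, and put $\eta=\|v-A_{\rm low}d\|_\infty$. Set $z_j=e^{i\theta_j}$ and $c_j=d_je^{-i(s-1/2)\theta_j}$. On polynomials in $w$ of degree less than $2s$, define $\mathcal Lf=\sum_jc_jf(z_j)$.

Each moment $\mathcal L(w^k)$ is a cosine measurement plus or minus $i$ times a sine measurement. Substituting $v$ defines a functional $\hat{\mathcal L}$ with $|(\hat{\mathcal L}-\mathcal L)(w^k)|\le2\eta$.

By exact linear algebra, compute a nonzero polynomial $q$ of degree at most $s$ with $\hat{\mathcal L}(w^kq)=0$ for $0\le k<s$. Divide it by a coefficient of largest modulus. Define

$$g(z)=\prod_{j\in\mathcal S}(z-z_j),\qquad G(z)=\sum_j\frac{c_j}{z-z_j},\qquad\hat G(z)=\frac1{q(z)}\,\hat{\mathcal L}\left(\frac{q(z)-q(w)}{z-w}\right).$$

The function $\hat G$ depends only on the data. Consider the polynomial

$$R(w)=\frac{q(z)g(z)-q(w)g(w)}{z-w}=g(z)\frac{q(z)-q(w)}{z-w}+q(w)\frac{g(z)-g(w)}{z-w}.$$

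The first expression gives $\mathcal LR=q(z)g(z)G(z)$. The second gives $\hat{\mathcal L}R=q(z)g(z)\hat G(z)$.

The coefficients of $qg$ have $\ell_1$ norm at most $(s+1)2^s\le4^s$. For $|z|\le2$, those of $R$ therefore have $\ell_1$ norm at most $16^s$. Hence

$$|\hat G(z)-G(z)|\le\frac{2\eta\,16^s}{|q(z)g(z)|}. \tag{15}$$

### E.2 Estimating Each Amplitude

Fix $j$. Consider the $s+1$ circles centered at $z_j$ with radii $(1+a/s)/n$, for $0\le a\le s$. Distinct grid points are at least $4/n$ apart. On each circle, therefore, $|z|\le2$ and $|g(z)|\ge n^{-s}$.

At least one circle stays at distance $1/(2sn)$ or more from every root $\omega$ of $q$. On this circle,

$$\frac{|z-\omega|}{1+|\omega|}\ge\frac{|z-\omega|}{3+|z-\omega|}\ge\frac1{7sn}.$$

The leading coefficient $q_*$ satisfies $1\le|q_*|\prod_\omega(1+|\omega|)$. Thus $|q(z)|\ge(7sn)^{-s}$ on this circle.

Place $P=b+s+2$ equally spaced nodes on each circle. By numerical evaluation, select a circle at whose nodes $|q|\ge(8sn)^{-s}$. The gap between the two thresholds makes this possible with polynomially many bits. Let $\hat c_j$ be the average of $(z-z_j)\hat G(z)$ over its nodes.

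For $l\ne j$, put $t=(z-z_j)/(z_l-z_j)$, so that $|t|\le1/2$ and

$$\frac{z-z_j}{z-z_l}=-\sum_{k\ge1}t^k .$$

Averaging keeps only the powers divisible by $P$. The average of $(z-z_j)G(z)$ is therefore within $2s\,2^{-P}\le2^{-b-2}$ of $c_j$. With (15),

$$|\hat c_j-c_j|\le\frac2n\cdot2\eta\,16^s(8sn)^sn^s+2^{-b-2}=K\eta+2^{-b-2}.$$

Output the real part of $\hat c_je^{i(s-1/2)\theta_j}$, clipped to $[-1,1]$ and computed to within $2^{-b}$. All denominators $q(z)$ have modulus at least $(8sn)^{-s}$, so the computation takes time polynomial in $n$ and $b$. This proves (4).

### E.3 Lower Bounds

Let $h^{(k)}_j=(-1)^j\binom{k-1}{j}$ for $0\le j<k$, with all other entries zero. For $|f|\le s$,

$$\Big|\sum_jh^{(k)}_je^{if\theta_j}\Big|=|1-e^{2\pi if/n}|^{k-1}\le(2\pi s/n)^{k-1}. \tag{16}$$

Write $h^{(2s)}=x-x'$ with $x,x'$ both $s$-sparse. The data $A_{\rm low}x$ arise from $x$ without noise, and from $x'$ with noise of $\ell_\infty$ norm at most $(2\pi s/n)^{2s-1}$. Since $\|x-x'\|_\infty\ge1$, the factor in (6) is at least $(n/(2\pi s))^{2s-1}$ for every estimator.

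Finally, $A_{\rm low}A_{\rm low}^T=\frac n2I$. For $x=h^{(s)}$, (16) gives

$$\|A_{\rm low}^\dagger A_{\rm low}x\|_2\le\sqrt{2s/n}\,(2\pi s/n)^{s-1}\le(2\pi s/n)^{s-1}.$$

Since $\|x\|_2\ge1$, Proposition 3.2 gives the bound on the condition number. □
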